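# Discovering the Signal Subgraph without Vertex Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal subgraph is the part of a network on which two classes of graphs differ. Known estimators need the vertices to be matched across all observed graphs. This paper shows that neither a matching nor an estimate of the whole network is necessary. We consider inhomogeneous Erdős–Rényi graphs on $n$ vertices whose edge probabilities form an unknown random background of strength $\rho$. The two classes differ on $p$ vertices, and every graph is observed after its own unknown relabeling. We give an iterative screening method that recovers the weighted signal subgraph, up to isomorphism, from $n^2p^{o(1)}\rho^{-(4+o(1))\log p/\log\log p}$ graphs. For fixed $p$, the sample size and running time are polynomial in $n$ and $1/\rho$. This holds even in a weak-background regime where no polynomial number of graphs allows the background to be estimated better than by guessing. In that regime, when $p$ exceeds every power of $\log n$, we prove that the constant $4$ is optimal, even for estimators that are given the background.

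**Keywords:** signal subgraph, unmatched graphs, iterative screening, sample complexity

## 1. Introduction

In neuroscience and other fields, one observes a graph for each subject and asks which connections differ between two groups. Vogelstein et al. [1] formalized this as estimating a signal subgraph. Shen, Wang, Badea, Priebe and Vogelstein [2] proposed iterative vertex screening for the task, and argued that a small signal subgraph should need far fewer samples than the whole graph. Their method requires matched vertices. When the correspondence is unknown, they suggest running graph matching first.

Matching is also the basis of existing methods for recovering a network from unlabeled noisy copies [3, 4], but it has an information-theoretic threshold [5]. For Gaussian weights, Even and Ganassali [6] show that a constant fraction of the vertices is mismatched, however many graphs are available, once the correlation between copies is below a small multiple of $\log n/n$. They also give evidence of computational hardness at much larger correlations. Without matching, there are results on consistent classification [7] and on testing whether two populations differ [8]. Orbit recovery [9] uses invariant polynomials to estimate the entire unknown object. Direct estimation of a difference between networks has been studied for Gaussian graphical models with labeled variables [10]. To our knowledge, no earlier method recovers a signal subgraph when the graphs cannot be matched and the network cannot be learned.

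This paper gives such a method. Subgraph counts do not depend on the labeling. To first order, the difference of a count between the classes is a sum over the signal edges, but its coefficients depend on the unknown background. We choose the counted graphs so that the coefficients of each signal edge form a rank-one tensor, up to noise. The factors of this tensor serve as a fingerprint of the edge. Screening over fingerprints finds the signal edges one at a time, and further counts reveal which edges share a vertex.

Several ingredients have precedents. Subgraph counts have served as vertex signatures in graph matching [11, 12], where they are computed at a given vertex of a given graph. Here the fingerprints are latent, and only totals over whole graphs are used. Our Gaussian approximation is a quantitative, rooted version of Janson's theory of signed counts [13]. The screening loop is a form of constrained deflation for tensors [14]. The lower bound uses the expansion of likelihood ratios in signed counts, as in [15], together with the moment-matching principle of [9].

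We prove that the method succeeds with a sample size whose exponent depends only on the size of the signal subgraph. We then show that this exponent is optimal for weak backgrounds, and that the whole graph is superpolynomially harder to learn than a signal subgraph of fixed size.

## 2. Preliminaries

### 2.1 Setting and Notations

Matrices indexed by vertices are symmetric, and their diagonals are ignored. We write $A\sim ER(P)$ when the edges of $A$ are independent and $uv$ is present with probability $P[u,v]$. For each class $y\in\{0,1\}$ there are $m$ independent graphs from $ER(P_y)$ on $[n]$. Each is observed after an independent, uniformly random relabeling of its vertices. Write

$$P_0=q+\theta X,\qquad P_1=q+\theta(X+\Delta),\qquad \rho^2=\frac{\theta^2}{q(1-q)} .$$

Here $q$ is the edge density, $X$ is the *background*, and $\Delta$ is the *signal*. Both $X$ and $\Delta$ are unknown. The submatrix of $X$ on a vertex set $U$ is $X(U)$. Logarithms are natural, and

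$$\ell(p)=\frac{\log p}{\log\log p}.$$

**Definition 1.** The *signal vertices* $S$ are the vertices incident to a nonzero entry of $\Delta$. The *signal subgraph* is the graph on $S$ with edges $\{uv:\Delta[u,v]\ne0\}$ and weights $\Delta[u,v]$. A weighted graph *$\varepsilon$-recovers* it if there is an isomorphism between the two graphs under which corresponding weights differ by at most $\varepsilon$.

The vertices have no names, so recovery is possible only up to isomorphism. In other words, the target is the matrix $P_1-P_0$ up to relabeling, with its support found exactly.

### 2.2 Signed Subgraph Counts

For a graph $H$ with $v(H)$ vertices and a matrix $M$, let

$$W_H(M)=n^{-(v(H)-2)/2}\sum_{\varphi}\ \prod_{cc'\in E(H)}M[\varphi(c),\varphi(c')],$$

where $\varphi$ ranges over the injections from the vertices of $H$ into $[n]$. This quantity is invariant under relabeling and multilinear in the entries of $M$. Put $Z=(A-q)/\theta$ for an observed graph $A$. Given $X$ and $\Delta$, the statistic $W_H(Z)$ has mean $W_H(X)$ in class 0 and mean $W_H(X+\Delta)$ in class 1.

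## 3. Main Method

The method counts a family of patterns, screens for signal edges, and assembles those edges into a graph. Given $\varepsilon\in(0,1)$ and an upper bound $p$ on $|S|$, set

$$k=4+\lceil 40/\varepsilon\rceil,\qquad r=\lceil p^{2/(k-4)}\rceil .$$

Let $d\ge3$ be the least integer for which there are $(k+1)r$ pairwise non-isomorphic 3-connected graphs with $d$ edges and $g=\lceil d/\log d\rceil$ vertices. Fix such graphs $C_{j,i}$, for $0\le j\le k$ and $i\in[r]$, and call them *pieces*. Number the vertices of each piece $1,\dots,g$.

A *pattern* consists of an edge $ab$, called the *spine*, and disjoint pieces attached to it in one of two ways:

- A *bridge* has its vertices 1 and 2 joined to $a$, and its vertex 1 joined to $b$.
- A *pendant* at $a$, or at $b$, has its vertex 1 joined to that vertex only.

For each attached piece, count its automorphisms that fix every vertex joined to the spine. Let $\alpha(H)$ be the product of these numbers over the pieces of the pattern $H$. Define

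$$D(H)=\alpha(H)^{-1/2}\big(\text{class 1 average of }W_H(Z)-\text{class 0 average of }W_H(Z)\big).$$

For a set of *slots* $J\subseteq[k]$ and $I=(i_j)_{j\in J}\in[r]^J$, let $H_I$ be the pattern with bridges $C_{j,i_j}$, $j\in J$. For unit vectors $x=(x_1,\dots,x_k)$ in $\mathbb R^r$, a *score* is an expression

$$r^{-|J|/2}\sum_{I\in[r]^J}D(H_I)\prod_{j\in J}x_j[i_j]. \tag{1}$$

We use the following $1+k+2r$ scores:

- $T(x)$ takes $J=[k]$.
- $T_j(x)$ takes $J=[k]\setminus\{j\}$.
- $T_{a,i}(x)$ and $T_{b,i}(x)$ take $J=[k]$ and add the pendant $C_{0,i}$ to every pattern, at $a$ and at $b$ respectively.

The score $T$ locates the signal edges, the scores $T_j$ determine their signs, and the remaining scores identify their endpoints.

Let $\mathcal N$ consist of the nonzero vectors in $\{-r^2,\dots,r^2\}^r$, scaled to unit length. It has $r^{O(r)}$ elements, and every unit vector is within distance $1/r$ of one of them. The constant $B$ below bounds the weights, as specified in Section 4.

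**Algorithm 1: Iterative Screening without Correspondence**

*Input:* the two samples and $q,\theta,p,B,\varepsilon$.

1. Compute all scores on $\mathcal N^k$, and set $\mathcal C=\mathcal N^k$.
2. Repeat at most $p^2$ times:
   - Choose $x\in\mathcal C$ maximizing $|T(x)|$. Leave the loop if $\mathcal C$ is empty or $|T(x)|<1/(2B)$.
   - Record an arc of weight $T(x)\prod_{j=1}^k\operatorname{sign}\big(T(x)T_j(x)\big)$. Give its tail the tag $(T_{a,i}(x)/T(x))_{i\in[r]}$ and its head the tag $(T_{b,i}(x)/T(x))_{i\in[r]}$.
   - Discard from $\mathcal C$ every $x'$ with $|\langle x_1',x_1\rangle|>1/(4B^2)$.
3. Identify two endpoints whenever their tags have inner product above $r/2$. Merge opposite arcs, average their weights, and output the resulting graph.

## 4. Theoretical Properties

The analysis uses the following assumptions, with a constant $B\ge1$.

- The entries $X[u,v]$, $u<v$, are independent, with mean 0, variance 1 and absolute value at most $B$.
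- $S$ lies in a fixed set $U$ of $p$ vertices, and $(\Delta,X(U))$ is independent of the remaining entries of $X$.
- Every nonzero entry of $\Delta$ has absolute value in $[1/B,B]$.
- $0<q\le1/2$, $\theta>0$, and the entries of $P_0$ and $P_1$ lie in $[0,2q]$.

The shape and signs of the signal are arbitrary. The parameters $q$ and $\theta$ may depend on $n$, so sparse graphs are included. The assumptions imply $\rho\le1$. Probabilities refer to both the background and the sample.

The main result is that Algorithm 1 finds the signal subgraph at every background strength.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $B\ge1$ there is $p_0$ with the following property. If $p_0\le p\le n^{1/500}$ and*

$$m\ \ge\ n^2\,p^{\varepsilon}\,\rho^{-(4+\varepsilon)\ell(p)},$$

*then Algorithm 1 $\varepsilon$-recovers the signal subgraph with probability at least $1-\varepsilon$. It uses at most $m\,n^{\varepsilon\ell(p)}+\exp(p^\varepsilon)$ arithmetic operations.*

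Since $p$ is only an upper bound on $|S|$, smaller signals are covered by taking $p=p_0$.

For the converse we use the *binary model*. Here $q=1/2$, $\theta=\rho/2$, and $X$ has uniform $\pm1$ entries. The matrix $X+\Delta$ is obtained by flipping each entry of $X(U)$ independently with probability $1/2$. The assumptions hold with $B=2$. We call the background *weak* if $n^{-C}\le\rho^2\le(\log n)/n$ for a fixed $C$.

**Theorem 2.** *Consider the binary model with a weak background, and suppose $\log p/\log\log n\to\infty$. Fix $\varepsilon,\gamma\in(0,1)$ and let $m\le\rho^{-(4-\varepsilon)\ell(p)}$. Let an estimator output a graph on $p$ vertices, with access to $X$ and $U$ as well as the samples. With probability tending to one, every relabeling of its output disagrees with the support of $\Delta$ on at least a fraction $1/2-\gamma$ of the pairs in $U$.*

For a weak background and $p\le n^{1/500}$, the factor $n^2p^\varepsilon$ is at most $\rho^{-5}$. Where both theorems apply, the optimal sample size is therefore

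$$m=\rho^{-(4+o(1))\log p/\log\log p}.$$

At this scale the best possible performance passes from guessing to exact recovery of the support. Knowing the background does not improve the leading constant in the exponent.

The last result compares the signal subgraph with the whole graph.

**Theorem 3.** *Consider the binary model with a weak background. Fix $p$ and $\varepsilon,\gamma\in(0,1)$, and let $n\to\infty$.*

1. *The signal subgraph can be $\varepsilon$-recovered with probability at least $1-\varepsilon$, using $n^{O(1)}$ graphs and $n^{O(1)}$ arithmetic operations.*
2. *If $m\le n^{\ell(n)}$, then for every estimator of $X$, with probability tending to one, every relabeling of the estimate is wrong on at least a fraction $1/2-\gamma$ of the entries.*

Thus $P_1-P_0$ can be found in polynomial time while $P_0$ cannot be estimated. A procedure that first matches the graphs correctly cannot achieve this, because averaging the matched graphs would reveal $P_0$. The proofs are in the appendix.

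## 5. Conclusion

For random backgrounds, the requirement of matched vertices in [2] can be removed without solving a matching problem. The exponent of the sample size is governed by the number of signal vertices. The advantage of the signal subgraph over the whole graph then becomes superpolynomial.

These results concern what is possible in principle. The constants are large, the restriction $p\le n^{1/500}$ has not been optimized, and no experiments are reported. The method takes $q$ and $\theta$ as known. Optimality of the exponent is proved only in the binary model with a weak background, and only when $p$ exceeds every power of $\log n$. The best exponent for fixed $p$, and the extension to backgrounds with community or spatial structure, remain open.

---

# APPENDIX

## A.1 Technical Preliminaries

### A.1.1 Cited Results

**Fact 1** (a special case of [16, Theorem 2.1]). Let $(Y,Y')$ be an exchangeable pair of centered random vectors with positive definite covariance $\Sigma$, and put $\delta=Y'-Y$. Suppose $\mathbb E[\delta\mid Y]=-\Lambda Y$, where $\Lambda$ is diagonal with entries at least $\lambda>0$. For $N\sim N(0,\Sigma)$ and three times differentiable $\psi$,

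$$|\mathbb E\psi(Y)-\mathbb E\psi(N)|\le\frac{|\psi|_2}{4\lambda}\sum_{i,j}\sqrt{\operatorname{Var}\mathbb E[\delta_i\delta_j\mid Y]}+\frac{|\psi|_3}{12\lambda}\sum_{i,j,l}\mathbb E|\delta_i\delta_j\delta_l|.$$

Here $|\psi|_s$ is the largest supremum norm of a partial derivative of order $s$.

**Fact 2** (matrix Chernoff bound [17, Theorem 1.1]). Let $M_i$ be independent positive semidefinite $L\times L$ matrices with $\|M_i\|\le2$ and $\|\sum_i\mathbb EM_i\|\le1$. Then $\mathbb P(\|\sum_iM_i\|\ge t)\le L(\mathrm e/t)^{t/2}$ for $t\ge1$.

**Fact 3** (hypercontractivity [18, Chapters 9 and 11]). Let $s\ge2$. A function $f$ of independent uniform signs, with homogeneous parts $f_j$, satisfies $\|f\|_s^2\le\sum_js^j\|f_j\|_2^2$. A polynomial $f$ of degree at most 4 in independent Gaussians satisfies $\|f\|_s\le C_0s^2\|f\|_1$, with $C_0$ an absolute constant.

### A.1.2 Conventions for Theorem 1

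Until the end of the proof of Theorem 1, $k$ and $B$ are fixed. Asymptotic notation and "with high probability" refer to $p\to\infty$, or equivalently $r\to\infty$, uniformly in all other parameters. We condition on $(\Delta,X(U))$. For large $p$ we have $r^k\le p^3$, so

$$p^2\le r^{k-4},\qquad n\ge r^{150k}. \tag{2}$$

A graph containing a spanning wheel is 3-connected. Adding edges to a fixed wheel on $g=\lceil d/\log d\rceil$ vertices gives, for large $d$, at least

$$\frac{1}{g!}\Big(\frac{g^2}{3d}\Big)^{d-2g}=\exp\big((1-o(1))\,d\log d\big)$$

isomorphism classes with $d$ edges. The pieces therefore exist, and $d\le(1+o(1))\ell(r)$.

Every pattern has at most $h=(k+1)g+2$ vertices and at most $d_*=(k+1)(d+3)$ edges. Since $\ell(r)=(1+o(1))\,2\ell(p)/(k-4)$ and $h\log h=O(d)=o(\log r)$,

$$2d_*\le(4+\varepsilon)\ell(p),\qquad h=o(\ell(p)),\qquad h^{O(h)}2^{O(d_*)}=r^{o(1)}. \tag{3}$$

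### A.1.3 Pinned Counts

A *pinned graph* $F$ has some *pinned* vertices, which are elements of $U$, and $t(F)$ *free* vertices. It has no isolated vertices and no edges between pinned vertices. Isomorphisms must fix the pinned vertices. All pinned graphs below have at most $h$ vertices and $d_*$ edges.

We call $F$ *connected* if its free vertices induce a connected graph. The *components* of $F$ are the components of its free part, each taken with its edges to pinned vertices.

An *embedding* is an injection of the free vertices into $[n]\setminus U$. Its *monomial* is the product of the entries of $X$ along the edges of $F$. Let $Y_F$ be $n^{-t(F)/2}$ times the sum of these monomials. Distinct monomials are orthonormal. Hence counts of non-isomorphic pinned graphs are uncorrelated, and

$$\mathbb EY_F^2=\operatorname{aut}(F)\big(1-O(h(p+h)/n)\big).$$

Take several connected pinned graphs with $t\le4h$ free vertices in total, and choose one embedding of each. Call this tuple *paired* if every vertex it uses outside $U$ is used exactly twice. Call it *crowded* if each such vertex is used at least twice and some such vertex at least three times.

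**Lemma 4.**

1. *The product of the monomials has mean zero unless the tuple is paired or crowded.*
2. *There are at most $r^{o(1)}n^{(t-1)/2}$ crowded tuples.*
3. *Suppose the tuple is paired and the mean is nonzero. Then any two embeddings that share a vertex have the same image, and their pinned graphs are isomorphic.*

*The same holds if some factors are taken from an independent copy of $X$.*

*Proof.* A vertex used once lies on an edge used once, which gives (1). A crowded tuple uses at most $(t-1)/2$ vertices, and there are at most $t^t$ patterns of coincidences. This gives (2).

For (3), let free vertices $c$ of $F$ and $c'$ of $F'$ have the same image. The image of each edge at $c$ must be used a second time, and only an edge at $c'$ can use it. The same holds with $c$ and $c'$ exchanged. So $c$ and $c'$ have the same pinned neighbors, and their free neighbors have the same images. By connectivity, this correspondence extends to an isomorphism. ∎

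**Lemma 5.** *If the components $F_1,\dots,F_l$ of $F$ are pairwise non-isomorphic, then $\mathbb E\big(Y_F-\prod_iY_{F_i}\big)^2\le r^{o(1)}n^{-1/2}$.*

*Proof.* The difference $\prod_iY_{F_i}-Y_F$ is the normalized sum over tuples of embeddings in which two components overlap. Expand its square. A paired tuple with nonzero mean would make those two components isomorphic, by Lemma 4(3). So only crowded tuples contribute, each by at most $B^{2d_*}$ before normalization. Apply Lemma 4(2). ∎

**Lemma 6.** *Let $\mathcal F$ be a family of $L\le r^{2k}$ pairwise non-isomorphic connected pinned graphs. On an extension of the probability space there are independent standard Gaussians $N_F$ such that, with high probability,*

$$\big|Y_F-\sqrt{\operatorname{aut}(F)}\,N_F\big|\le r^{-4k}\quad\text{for all }F\in\mathcal F.$$

*Proof.* Let $X'$ be an independent copy of $X$, and put $n'=n-p$. Choose $z\notin U$ uniformly, and replace all entries of $X$ at $z$ by those of $X'$. This gives an exchangeable pair for $Y=(Y_F)_{F\in\mathcal F}$. Let $\delta_{F,z}$ be the resulting change in $Y_F$. Only embeddings that use $z$ change, and their new monomials have conditional mean zero. So Fact 1 applies with $\Lambda=\operatorname{diag}(t(F)/n')$ and $\lambda=1/n'$.

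By Jensen's inequality,

$$\lambda^{-2}\operatorname{Var}\mathbb E[\delta_F\delta_{F'}\mid Y]\le\operatorname{Var}\sum_{z}\delta_{F,z}\delta_{F',z}.$$

Expand the right side into covariances. Each involves two embeddings through a vertex $z$ and two embeddings through a vertex $z'$. If some vertex is used once, the covariance is zero.

Suppose the four embeddings form a paired tuple. If the two halves use disjoint vertices outside $U$, they are independent. Otherwise each half uses a shared vertex once, so each half has mean zero. Their product also has mean zero, because Lemma 4(3) would force three embeddings to have the same image.

Thus only crowded tuples contribute. Each occurs in $O(h^2)$ terms, so the variance is at most $r^{o(1)}n^{-1/2}$.

In $\mathbb E\delta_{F,z}^4$, all four embeddings use $z$, and every other vertex must be used at least twice. Hence $\mathbb E\delta_{F,z}^4\le r^{o(1)}n^{-2}$. By Hölder's inequality, each third moment in Fact 1 is at most $r^{o(1)}n^{-3/2}$. The bound in Fact 1 is therefore at most

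$$L^3r^{o(1)}n^{-1/4}\big(|\psi|_2+|\psi|_3\big).$$

Convolve a 1-Lipschitz function with $N(0,\sigma^2I)$. This changes it by at most $\sigma\sqrt L$, and gives $|\psi|_2+|\psi|_3=O(\sigma^{-2})$ for $\sigma\le1$. Take $\sigma=n^{-1/12}$. By Kantorovich–Rubinstein duality, $Y$ can be coupled with a Gaussian vector of the same covariance at expected distance at most $L^3r^{o(1)}n^{-1/12}\le r^{-6k}$.

Replacing the variances by $\operatorname{aut}(F)$ adds a smaller error, by (2). Markov's inequality completes the proof. ∎

## A.2 Theorem Proof

### A.2.1 Proof of Theorem 1

Let $E$ be the set of ordered pairs $e=(u,v)$ with $\Delta_e=\Delta[u,v]\ne0$, so that $|E|\le p^2$. Orient the edges of the pieces and their attaching edges in a fixed way, and orient the spine from $a$ to $b$.

For an edge $f$ of a pattern $H$, let $H[f,e]$ be the pinned graph obtained by deleting $f$ and pinning its tail to $u$ and its head to $v$. Patterns have minimum degree at least two, so neither pinned vertex is isolated. The components of $H[f,e]$ are as follows.

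- If $f$ is the spine, they are the attached pieces.
- Otherwise $f$ lies in one piece or attaches it, and we say that $f$ *belongs* to that piece. At least one of $a,b$ remains free. That vertex and all bridges to which $f$ does not belong lie in one *main component*, which has more than $g$ free vertices.

In the second case there are at most two further components. One is the remainder of the piece to which $f$ belongs. It is connected by 3-connectivity and has fewer than $g$ free vertices. The other is an intact pendant, with exactly $g$ free vertices.

In both cases the components are pairwise non-isomorphic. By (2), at most $r^{2k}$ components arise over all $H$, $f$ and $e$. Apply Lemma 6 to their isomorphism classes.

**Lemma 7.** *With high probability, every pattern $H$ satisfies*

$$W_H(X+\Delta)-W_H(X)=\sum_{f\in E(H)}\ \sum_{e\in E}\Delta_e\prod_{F}\sqrt{\operatorname{aut}(F)}\,N_F+O(1/r), \tag{4}$$

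*where the product runs over the components $F$ of $H[f,e]$.*

*Proof.* An injection contributes to the left side only if it sends an edge into $U$. The injections that send exactly two vertices into $U$ contribute exactly

$$\sum_f\sum_e\Delta_eY_{H[f,e]}.$$

For $t\ge3$, there are at most $(hp)^t$ ways to choose $t$ vertices and their images in $U$. By orthogonality of monomials, each choice contributes a term with $L^2$ norm at most $r^{o(1)}n^{(2-t)/2}$. These terms have total norm at most $p^3r^{o(1)}n^{-1/2}$. By (2) and Markov's inequality, their sum is $O(1/r)$ for all patterns simultaneously.

Similarly, Lemma 5 replaces every $Y_{H[f,e]}$ by $\prod_FY_F$ with error at most $r^{-4k}$. With high probability all $|N_F|\le\log r$. Each product has at most $k+1$ factors, so Lemma 6 replaces it by the Gaussian product with error $r^{-4k+o(1)}$. There are at most $d_*p^2$ terms, which proves (4). ∎

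We now name the Gaussians in the spine terms. Let $\xi_e^j[i]$ correspond to the bridge $C_{j,i}$ pinned at $e=(u,v)$. Let $\zeta_u[i]$ correspond to the pendant $C_{0,i}$ pinned at $u$. A pinned bridge determines the ordered pair, because $u$ has degree two in it and $v$ has degree one. So all the $\xi_e^j$ and $\zeta_u$ are independent standard Gaussian vectors in $\mathbb R^r$. Put

$$c_e^j=c_e^j(x)=\langle\xi_e^j,x_j\rangle/\sqrt r .$$

In the spine terms, the automorphism factors in (4) cancel $\alpha(H)^{-1/2}$. These terms therefore contribute

$$\sum_{e\in E}w_e\prod_{j\in J}c_e^j \tag{5}$$

to a score with slots $J$. Here $w_e=\Delta_e$ for $T$ and $T_j$, while $w_e=\Delta_e\zeta_u[i]$ for $T_{a,i}$ and $w_e=\Delta_e\zeta_v[i]$ for $T_{b,i}$.

Set $\tau=r^{-1/10}$ and $\eta=r^{-1/11}$. For a given score and a given $x$, put $j_1=\min J$ and call $e$ *heavy* if $|c_e^{j_1}|>\tau$.

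**Lemma 8.** *With high probability the following hold.*

1. *For all $j,e,e'$, we have $|\langle\xi_e^j,\xi_{e'}^j\rangle/r-\mathbf 1\{e=e'\}|\le r^{-1/3}$. The same holds for the vectors $\zeta_u$, and their coordinates are at most $\log r$ in absolute value.*
2. *For every $x\in\mathcal N^k$, every score is within $\eta$ of the sum of the heavy terms in (5).*

*Proof.* Part (1) follows from Gaussian and Bernstein tail bounds and a union bound over $r^{O(1)}$ events. For part (2), note first that errors in the numbers $D(H_I)$ change (1) by at most their root mean square, uniformly in $x$. In particular, the remainder in (4) costs $O(1/r)$. Three other errors remain.

*Sampling error.* Consider one graph before relabeling. Its entries $Z[u,v]$ are independent and have second moment at most $3/\rho^2$. Those not inside $U$ have mean zero after averaging over $X$.

Group the injections according to which vertices they send into $U$, and where. Within a group, each monomial arises from at most $h!$ injections. Orthogonality within groups and the triangle inequality between groups give

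$$\|W_H(Z)\|_2\le\sum_{t\ge0}(hp)^t\,n^{(2-t)/2}\sqrt{h!}\,(3/\rho^2)^{d_*/2}\le r^{o(1)}\,n\,\rho^{-d_*}.$$

By (3) and $r^2\le p^\varepsilon$, we have $m\ge n^2r^2\rho^{-2d_*}$. The graphs are independent given $X$, so each $D(H)$ has mean squared sampling error at most $r^{-2+o(1)}$. There are $O(r)$ scores. By Markov's inequality, with high probability the sampling error of each is at most $r^{-1/4}$, uniformly in $x$.

*Edges other than the spine.* Fix a score, a slot $j$, the index $i_j$, and an edge $f$ belonging to that piece. Let $I'$ collect the other indices. Let $R_{I'}$ be the term of (4) for this $f$, summed over $e$ and divided by $\sqrt{\alpha(H_I)}$.

Each summand of $R_{I'}$ is a product of distinct independent Gaussians. Summands with different unordered pairs $\{u,v\}$ have different sets of components, so they are orthogonal. Hence

$$\mathbb ER_{I'}^2\le2B^2p^2h! .$$

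Condition on all $N_F$ with $t(F)\le g$. Each $R_{I'}$ is then a centered linear form in the Gaussians of the main components. Its conditional variance is a polynomial of degree at most 4 in the conditioned variables. By Fact 3 with $s=(\log r)^2$ and a union bound, with high probability all these conditional variances are at most $p^2r^{o(1)}$.

Different values of $I'$ give different labeled graphs on the free vertices of the main component. An isomorphism class contains at most $h!$ such labeled graphs. So each $R_{I'}$ is conditionally independent of all but at most $h!$ members of the family. The conditional covariance matrix therefore has operator norm at most $p^2r^{o(1)}$.

A Gaussian tail bound and a union bound over the $r^{O(r)}$ choices now give

$$\Big|\sum_{I'}R_{I'}\prod_{l\in J\setminus\{j\}}x_l[i_l]\Big|\le p\,r^{1/2+o(1)}\qquad\text{for all }x\in\mathcal N^k.$$

If $f$ belongs to the pendant, the same argument applies with $I'=I$.

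Sum over $f$, $j$ and $i_j$, using $\|x_j\|_1\le\sqrt r$, and divide by $r^{|J|/2}\ge r^{(k-1)/2}$. By (2), all edges other than the spine together contribute at most $r^{-1/2+o(1)}$.

*Terms of (5) that are not heavy.* Put $j_2=\max J$ and $J'=J\setminus\{j_1,j_2\}$. The vectors

$$\omega_e=\bigotimes_{j\in J'}\big(\xi_e^j/\sqrt r\big)$$

are independent. Moreover $\|\sum_e\mathbb E\,\omega_e\omega_e^\top\|\le p^2r^{-(k-3)}\le1$. By part (1), all of them satisfy $\|\omega_e\|^2\le2$ with high probability. Apply Fact 2 to the matrices $\omega_e\omega_e^\top\mathbf 1\{\|\omega_e\|^2\le2\}$. With high probability,

$$\sum_{e\in E}\prod_{j\in J'}(c_e^j)^2\le2k\log r\qquad\text{for all }x.$$

Condition on the vectors $\zeta_u$ and on all $\xi_e^j$ with $j\ne j_2$. For fixed $x$, the numbers $c_e^{j_2}$ are independent $N(0,1/r)$. So the sum of the non-heavy terms is a centered Gaussian with variance at most $\tau^2r^{-1+o(1)}$. A union bound over $\mathcal N^k$ and over the scores bounds it by $\tau r^{o(1)}$.

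The sum of all these errors is at most $\eta$. ∎

**Correctness of the iteration.** The rest of the proof is deterministic, on the event of Lemma 8. By part (1), for any slot $j$ and any $t$ elements of $E$, the sum of $(c_e^j)^2$ over those elements is at most $1+tr^{-1/3}$. Taking $t=\lceil2/\tau^2\rceil$ shows that fewer than $t$ elements are heavy. Consequently,

$$\sum_{e\text{ heavy}}(c_e^j)^2\le1+O(\eta)\quad\text{for every slot }j.$$

Apply the Cauchy–Schwarz inequality in two slots other than $j_1$. For every set $E'$ of heavy elements,

$$\Big|\sum_{e\in E'}w_e\prod_{j\in J}c_e^j\Big|\le(1+O(\eta))\max_{e\in E'}|w_ec_e^{j_1}|. \tag{6}$$

Say that $x$ *finds* $e$ if $|c_e^j(x)|\ge1-C_1\sqrt\eta$ for all $j$, where $C_1$ is a sufficiently large constant depending only on $k$ and $B$. In that case each $x_j$ is within $O(\eta^{1/4})$ of $\pm\xi_e^j/\sqrt r$. It follows that

$$|c_{e'}^j(x)|=O(\eta^{1/4})\quad\text{for all }e'\ne e\text{ and all }j. \tag{7}$$

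We show by induction that each round finds a new element of $E$, until all have been found. Suppose this holds for the previous rounds. If $e$ has been found, the discarding rule ensures that every remaining $x\in\mathcal C$ satisfies

$$|\Delta_ec_e^1(x)|\le\frac1{4B}+o(1). \tag{8}$$

If all of $E$ has been found, then (6) and (8) give $|T(x)|<1/(2B)$ throughout $\mathcal C$, and the loop ends.

Otherwise, let $\beta\ge1/B$ be the largest $|\Delta_e|$ among the elements not yet found, attained at $e^*$. Take the points of $\mathcal N$ nearest to the directions of $\xi_{e^*}^1,\dots,\xi_{e^*}^k$. By (7), this candidate has not been discarded. Only $e^*$ is heavy for it, so its score has absolute value at least $\beta-O(\eta)$.

The selected $x$ therefore satisfies $|T(x)|\ge\beta-O(\eta)$. By (6), some $e$ has $|\Delta_ec_e^1|\ge\beta-O(\eta)$. By (8), this $e$ is new. Hence $|\Delta_e|\le\beta$ and $|c_e^1|\ge1-O(\eta)$.

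Every other $e'$ then has $|c_{e'}^1|=O(\sqrt\eta)$. Applying (6) to the other heavy elements gives

$$T(x)=\Delta_e\prod_{j=1}^kc_e^j+O(\sqrt\eta).$$

Each factor satisfies $|c_e^j|\le1+O(\eta)$. So each also satisfies $|c_e^j|\ge1-O(\sqrt\eta)$, which means that $x$ finds $e$. The constant in this last bound depends on neither the round nor $C_1$, so errors do not accumulate.

**Weights and endpoints.** Suppose $x$ finds $e=(u,v)$, and let $s_j=\operatorname{sign}(c_e^j)$. By Lemma 8, (6) and (7), each score at $x$ equals

$$w_e\prod_{j\in J}s_j+O(\eta^{1/4}\log r).$$

Thus $T(x)T_j(x)$ has sign $s_j$, and the recorded weight is $\Delta_e+o(1)$. The two tags equal $\zeta_u$ and $\zeta_v$ up to $o(1)$, uniformly over the coordinates.

By Lemma 8(1), two tags have inner product $(1+o(1))r$ if they come from the same vertex, and $o(r)$ otherwise. Step 3 therefore outputs the signal subgraph with weight errors $o(1)$. For $p_0$ large enough, both these errors and the failure probability are at most $\varepsilon$.

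**Running time.** Computing the counts takes $m\,n^hr^{k+O(1)}\le m\,n^{h+1}$ operations. Constructing the pieces and screening take $r^{O(r)}$ operations. By (3) and $r\le2p^{\varepsilon/20}$, these are within the stated bound. ∎

### A.2.2 Proof of Theorem 2

From here on, asymptotic notation refers to $n\to\infty$. For a sign matrix $X$, let $Q_X$ be the law of a randomly relabeled graph from $ER((1+\rho X)/2)$.

**Lemma 9.** *Suppose the background is weak, $p\le n$, $\log p/\log\log n\to\infty$, and $m\le\rho^{-(4-\varepsilon)\ell(p)}$. All but an $o(1)$ fraction of the sign matrices can be partitioned into $\exp(o(p^2))$ cells with the following property. Uniformly over $X,X'$ in the same cell, $Q_X^{\otimes m}$ and $Q_{X'}^{\otimes m}$ have total variation distance $o(1)$.*

*Proof.* Encode graphs as sign matrices, and let $\mu$ be the uniform measure on them. For an unlabeled graph $H$ on $n$ vertices, let $\phi_H$ be the sum of the monomials of its copies, divided by the square root of their number. These functions are orthonormal under $\mu$.

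The density of $Q_X$ is the average of $\prod_{u<v}(1+\rho X[u,v]z[u,v])$ over relabelings of $z$. Expanding the product gives

$$L_X(z)=\sum_H\rho^{|E(H)|}\phi_H(X)\phi_H(z).$$

*High degrees.* Let $G_j$ be the number of graphs $H$ with $j$ edges. Such a graph has at most $2j$ non-isolated vertices, so $G_j\le(6j)^j$.

Put $y=3\log n/(2n)$. By Burnside's lemma,

$$\sum_jG_jy^j=\mathbb E_\pi\prod_O(1+y^{|O|}),$$

where $\pi$ is a uniform permutation and $O$ ranges over its orbits on pairs. A permutation with $f$ fixed vertices fixes at most $(f+1)n/2$ pairs. The product is then at most

$$\exp\big(y(f+1)n/2+y^2n^2\big)=n^{3f/4}\exp(O(\log^2n)).$$

The probability of exactly $f$ fixed vertices is at most $1/f!$. Hence $\sum_jG_jy^j\le\exp(2n^{3/4})$. Since $\rho^2\le2y/3$, the choice $K=\lfloor n^{4/5}\rfloor$ gives

$$\sum_{j>K}G_j\rho^{2j}\le\exp(-2\sqrt n).$$

Write $L_X^{>K}$ and $L_X^{\le K}$ for the parts of $L_X$ of degree above $K$ and at most $K$. Call $X$ *good* if

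$$\|L_X^{>K}\|_2^2\le\exp(-\sqrt n)\quad\text{and}\quad\sum_{|E(H)|=j}\phi_H(X)^2\le(j\log n)^j\ \text{ for all }j\ge1.$$

By Markov's inequality, a fraction $1-o(1)$ of the sign matrices is good.

*The cells.* Put $j_0=\lfloor(2-\varepsilon/4)\ell(p)\rfloor$. For each $H$ with fewer than $j_0$ edges, round $\phi_H(X)$ down to a multiple of $\rho^{j_0}$. Place two good matrices in the same cell when all rounded values agree.

There are at most $(6j_0)^{j_0}$ such values, each with $n^{O(j_0)}$ possibilities. Since $\log n=p^{o(1)}$, the logarithm of the number of cells is at most $p^{2-\varepsilon/4+o(1)}=o(p^2)$.

*Distance within a cell.* Put $\delta=(j_0\rho^2\log n)^{j_0}$. For $j\le K$, the terms $(j\rho^2\log n)^j$ decrease by a factor of at least two at each step. This remains true with $\rho^2$ replaced by $4j_0\rho^2$. Treating separately the degrees below $j_0$, from $j_0$ to $K$, and above $K$, we obtain

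$$\|L_X-L_{X'}\|_2^2=O(\delta)$$

for $X,X'$ in the same cell.

Fact 3 gives $\|L_X^{\le K}-1\|_{4j_0}^2\le8j_0\rho^2\log n$. Markov's inequality then yields

$$\mu(L_X<1/2)\le(128j_0\rho^2\log n)^{2j_0}+16\exp(-\sqrt n)=O(\delta).$$

For nonnegative numbers $s,t$,

$$(\sqrt s-\sqrt t)^2\le2(s-t)^2+\mathbf 1\{s<1/2\}.$$

So the squared Hellinger distance between $Q_X$ and $Q_{X'}$ is $O(\delta)$. For $m$ independent samples it is $O(m\delta)$. Finally, $j_0\log n=\rho^{-o(1)}$, and hence

$$m\delta\le\rho^{(\varepsilon/2-o(1))\ell(p)}\to0.\qquad∎$$

In the binary model, $X+\Delta$ is uniform, so it is good with probability $1-o(1)$. Choose a representative of each cell, and draw in advance a sample of size $m$ from each representative. Replace the class 1 sample by the one drawn for the cell of $X+\Delta$. By Lemma 9, this changes the estimator's success probability by $o(1)$.

Condition on $X$, the class 0 sample, the samples drawn in advance, and the estimator's internal randomness. The estimator now has only $\exp(o(p^2))$ possible outputs, one for each cell. The support of $\Delta$ is still a uniformly random set of pairs in $U$.

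By Hoeffding's inequality, the probability that some relabeling of one of these outputs agrees with the support on more than a fraction $1/2+\gamma$ of the pairs is at most

$$\exp(o(p^2))\;p!\;\exp\Big(-2\gamma^2\binom p2\Big)\to0.\qquad∎$$

### A.2.3 Proof of Theorem 3

For part 1, enlarge $U$ if necessary and apply Theorem 1 with $\max(p,p_0)$ in place of $p$. This number is a constant, and $1/\rho=n^{O(1)}$.

For part 2, note that $n^{\ell(n)}\le\rho^{-3\ell(n)}$ for large $n$. Apply Lemma 9 with $n$ in place of $p$. Both $X$ and $X+\Delta$ are uniform. At a cost of $o(1)$ in probability, we may therefore replace the two samples by independent samples drawn in advance from the representatives of their cells.

Given all samples drawn in advance and the internal randomness, the estimator has $\exp(o(n^2))$ possible outputs, while $X$ remains uniform. The probability that some relabeling of one of these outputs agrees with $X$ on more than a fraction $1/2+\gamma$ of the entries is at most

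$$\exp(o(n^2))\;n!\;\exp\Big(-2\gamma^2\binom n2\Big)\to0.\qquad∎$$
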